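# A small-gain method for module identification in dynamic networks with indirect confounding variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local direct method handles confounding variables through conditions on a graph, whatever their strength, and calls for external excitation when they cannot be blocked. We ask how strong an *indirect* confounding variable must be before it does harm. We consider stable, fully measured networks with known topology and strictly proper modules, possibly with feedback. Disturbances on linked nodes are uncorrelated, and all other correlations are unknown. Let $\gamma$ and $\rho$ bound the peak-to-peak gains of the modules and of the noise cross-spectra, after each disturbance has been whitened separately. If $\gamma+\rho<1$, the spectrum of the node signals determines the modules within this class, without excitation. If $\gamma+\rho>1$, this fails on some topology. Below the threshold, the true residuals lead those of every incorrect model in time, which turns identification into a symmetric zero-sum game. If the gains are instead peak singular values and $\gamma^2+2\rho^2<1$, a semidefinite program suffices. For rational modules the estimates converge at rate $N^{-1/2}$, with MISO predictors of sufficiently large but fixed order and no model of the noise correlation.

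## I. Introduction

A dynamic network describes measured signals that act on each other through linear systems, called modules. Depending on what is known, one may wish to recover its topology, all of its modules [5], or a single module. For the last problem, the direct method [2], [3] fits a multiple-input single-output (MISO) predictor at the output of the target module. Disturbances can supply its excitation, so it can be applied to operating data.

The main obstacle is the presence of confounding variables: noise sources that reach both an input and the output of the predictor [4]. Ramaswamy and Van den Hof [1] distinguish *direct* confounding variables, which enter both nodes immediately, from *indirect* ones, which pass through other nodes first. They remove both kinds by adding predictor inputs where possible, and predicted outputs otherwise. Additional outputs require a multivariable noise model and, under the informativity condition of [1], one external excitation signal each.

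These conditions are Boolean, so a faint correlation costs as much as a strong one. For direct confounding variables this is unavoidable. In this paper we show that indirect ones behave differently: they are harmless up to a threshold that does not depend on the size, the degrees or the model orders of the network.

We assume that all nodes are measured, that the modules are strictly proper, and that no module has a direct confounding variable. We locate the worst-case threshold exactly in the peak-to-peak norm. In the peak singular value norm we locate it within a factor $\sqrt2$ in the correlation level. For rational modules, a convex estimator is consistent under either sufficient condition. It keeps the MISO predictors and replaces the prediction error criterion by a comparison between *pairs* of models.

Several ingredients have a history. Residuals serve as instruments under covariance restrictions in [13], and filters are determined by decorrelating their outputs in [14]. The asymmetry of residual cross-correlations is a classical indicator of causal direction [15]. Estimation by pairwise comparisons is developed in [16]. That a candidate which beats all others can be found by solving a symmetric game is the principle of maximal lotteries [17]. To our knowledge, the comparison used here, the resulting estimator and the threshold are new.

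Section II gives the setup, and Section III reviews earlier results and states the problem. Section IV introduces the gain that governs the answer. The main results follow in Sections V and VI, and the algorithm in Section VII. Proofs are in the Appendix.

## II. Network and identification setup

Write $z=q^{-1}$ for the delay. A *filter* is a matrix series $X=\sum_{\tau\in\mathbb Z}X[\tau]z^\tau$ with real, absolutely summable coefficients. We put $X^*=\sum X[\tau]^Tz^{-\tau}$, and denote by $X_+$ and $X_-$ the parts with $\tau>0$ and $\tau<0$. A filter is *causal* if $X_-=0$, and *strictly causal* if $X=X_+$. By Wiener's lemma, a square filter has an inverse filter if and only if its determinant has no zero on $|z|=1$.

A network with $L$ nodes and no external excitation is given by
$$
w=Gw+v, \tag{1}
$$
where

- $G$ is a strictly causal filter with zero diagonal, and $(I-G)^{-1}$ is a causal filter;
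- the topology is known: $G_{kl}=0$ unless $l$ belongs to a given set $\mathcal N_k$ of in-neighbors of $k$;
- $v$ is stationary with zero mean, and $\Phi_v=\sum_\tau \mathbb E[v(t)v(t-\tau)^T]z^\tau$ is a filter that is positive definite on $|z|=1$.

Rationality is assumed only where stated. The target module is $G_{ji}$.

Nodes $k$ and $l$ are *linked* if $l\in\mathcal N_k$ or $k\in\mathcal N_l$. Let $\mathcal D_k$ be the set of nodes linked to $k$, and let $\mathcal Z_k$ be the set of nodes outside $\mathcal D_k\cup\{k\}$.

**Condition 1 (indirect confounding only).** $[\Phi_v]_{kl}=0$ whenever $k$ and $l$ are linked.

For $v=He$ with $\operatorname{cov}(e)=I$, this holds if no module has a direct confounding variable in the sense of [1]. Disturbances on unlinked nodes may be dynamically correlated, and we need not know which of them are.

## III. Available results and problem specification

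The closest results are the following.

- The method of [1] is consistent under graph, model set, delay and informativity conditions. If $\mathcal Q$ is the set of nodes used both as input and as output, its informativity condition requires at least $|\mathcal Q|$ external signals. The recent subnetwork method [6] assumes uncorrelated disturbances.
- In static linear models, Condition 1 is called bow-freeness. Acyclic bow-free models are generically identifiable [7], though not always everywhere [8]. With cycles, but without two-way links, the parametrization has full rank at zero gain and zero correlation [9]. It is therefore injective in some neighborhood of that point.
- The half-trek criterion [10] and its extension to spectra [11] give generic identifiability when the node equations can be solved one after another.
- Quantitative sufficient conditions for well-conditioned recovery are given in [12]. They concern static acyclic models and become stricter as the degree grows.

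Condition 1 cannot be traded for a bound on the correlation. The network $w_1=v_1$, $w_2=\epsilon zw_1+v_2$ with $\Phi_v=I$ has the same node signals as the network with $G=0$ and $v_2'=v_2+\epsilon zv_1$, however small $\epsilon$ is. On the other hand, Condition 1 does not ensure that the confounding variables can be blocked.

**Example 1.** Take the chain $w_1\rightleftarrows w_2\rightleftarrows w_3\rightleftarrows w_4$ with target $G_{43}$. Let the pairs $(v_1,v_3)$, $(v_1,v_4)$ and $(v_2,v_4)$ be correlated. Theorem 1 of [1] requires either $3\in\mathcal Q$, or that $3$ belongs to a set $\mathcal A$ of inputs that shares no confounding variable with the other selected nodes.

Suppose $3\in\mathcal A$. Node 2 must be selected, since otherwise $(v_2,v_4)$ confounds $w_3$ and $w_4$. The same correlation puts it outside $\mathcal A$. Node 1 must then be selected, since otherwise $(v_1,v_3)$ confounds $w_3$ and $w_2$. But $v_1$ is correlated with both $v_3$ and $v_4$, so node 1 can lie neither inside nor outside $\mathcal A$.

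Hence $3\in\mathcal Q$, and excitation is required. The half-trek criterion has no equation to start from here either. ∎

The problem is thus to determine, under Condition 1, how much correlation can be tolerated without excitation, and how to estimate the target module up to that level.

## IV. Concepts and notation

Fix $p\in\{1,2\}$. For a row filter $x$, let $|x|_p$ be the $\ell^p$ norm of all its coefficients. For a matrix filter, put $\|X\|_p=\sup_{x\ne0}|xX|_p/|x|_p$. Thus $\|X\|_1=\max_k\sum_{l,\tau}|X_{kl}[\tau]|$ is the peak-to-peak gain, and $\|X\|_2$ is the peak singular value on the unit circle.

**Definition 1 (scaling).** A *scaling* is a diagonal filter $D$, causal with a causal inverse, such that each component of $\nu=D^{-1}v$ has unit variance. We put
$$
\tilde G=D^{-1}GD,\qquad E=\Phi_\nu-I,\qquad A=D^{-1}(I-G),
$$
so that $\nu=Aw$, and we write $\gamma_p=\|\tilde G\|_p$ and $\rho_p=\|E\|_p$.

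In the *canonical* scaling, $D_{kk}$ is the minimum-phase spectral factor of $v_k$, with $D_{kk}[0]>0$. Then $E$ has zero diagonal, and $|E_{kl}|$ is the magnitude of the coherence between $v_k$ and $v_l$.

**Definition 2 (confounding gain).** With $\mathcal D=\mathcal D_k$ and $\mathcal Z=\mathcal Z_k$, let
$$
M_k=E_{\mathcal{DD}}+\tilde G_{\mathcal{DZ}}(I-\tilde G_{\mathcal{ZZ}})^{-1}E_{\mathcal{ZD}},
\qquad
\mu_p=2^{1-1/p}\max_k\|M_k\|_p. \tag{2}
$$
The inverses need not be causal. If one of them does not exist, set $\mu_p=\infty$.

The filter $M_k$ sums the routes that leave a neighbor of $k$ through one noise correlation and arrive at a neighbor, directly or through modules fed by $\mathcal Z_k$. The factor in front of $E_{\mathcal{ZD}}$ is the one produced by immersing $\mathcal Z_k$ [1], [3].

**Condition 2 (small confounding gain).** $\mu_p<1$ for some scaling.

**Proposition 1.** *Condition 2 holds for $p=1$ if $\gamma_1+\rho_1<1$, and for $p=2$ if $\gamma_2^2+2\rho_2^2<1$.*

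**Proof:** See Appendix A.

Condition 2 can hold well outside these regions.

**Example 2 (Example 1 continued).** In the canonical scaling,
$$
M_4=\frac{\tilde G_{32}\tilde G_{21}E_{13}}{1-\tilde G_{12}\tilde G_{21}},\qquad
M_2=\begin{bmatrix}0&E_{13}\\E_{31}+\tilde G_{34}E_{41}&0\end{bmatrix},
$$
and $M_1,M_3$ follow by symmetry. If $|\tilde G_{kl}|\le0.6$ and $|E_{kl}|\le0.4$ at all frequencies, then $\mu_2\le\sqrt2\cdot0.4\cdot1.6<0.91$. ∎

**Definition 3 (residual filter).** A *residual filter* for node $k$ is a row $b_k=(b_{kl})_l$ in which $b_{kk}$ is causal, $b_{kl}$ is strictly causal for $l\in\mathcal N_k$, and all other entries vanish. It is *correct* if $b_{kl}+b_{kk}G_{kl}=0$ for all $l\ne k$.

The prediction errors of the MISO direct method have the form $b_kw$. Correctness concerns the modules only, and says nothing about the noise model. A *model* is a tuple $b=(b_1,\dots,b_L)$ of residual filters whose residuals $b_kw$ have unit variance. The rows of $A$ form a model $a^0$.

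## V. Main results – Line of reasoning

For two models $a,b$ and a lag window $T\le\infty$, define
$$
J(a,b)=\sum_{k=1}^L\ \sum_{l\in\mathcal D_k}\ \sum_{0<|\tau|\le T}\operatorname{sgn}(\tau)\,
\big|\mathbb E[(b_kw)(t)\,(a_lw)(t-\tau)]\big|^p. \tag{3}
$$
This score is positive if the residuals of $b$ are more strongly correlated with the past of the neighboring residuals of $a$ than with their future. We then say that $a$ *leads* $b$. The score depends on the network only through its topology and $\Phi_w$. Exchanging $k$ with $l$ and $\tau$ with $-\tau$ shows that
$$
J(a,b)=-J(b,a). \tag{4}
$$

The argument has four steps.

1. Under Conditions 1 and 2, $a^0$ leads every model that contains an incorrect residual filter.
2. By (4), two models cannot lead each other. This gives identifiability.
3. Randomizing over models makes the search for $a^0$ convex, and introduces no incorrect solutions.
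4. Explicit networks show that the threshold cannot be raised for $p=1$.

## VI. Main results – Derivations

### A. The lead property (Step 1)

For a residual filter $b_k$, write $b_kw=u\nu$ with $u=b_kA^{-1}$, and put
$$
x_k=u_{\mathcal D_k},\qquad R_k=\sum_\tau\mathbb E[(b_kw)(t)\,\nu_{\mathcal D_k}(t-\tau)^T]z^\tau .
$$
The row $x_k$ describes how the disturbances of the neighbors leak into the residual.

**Theorem 1 (lead property).** *Let Condition 1 hold, and fix a scaling with $\mu_p<1$. Every residual filter $b_k$ satisfies*
$$
|(R_k)_+|_p-|(R_k)_-|_p\ \ge\ (1-\mu_p)\,|x_k|_p, \tag{5}
$$
*and $x_k=0$ if and only if $b_k$ is correct. Consequently, for $T=\infty$ and every model $b$,*
$$
J(a^0,b)\ \ge\ (1-\mu_p)^p\sum_k|x_k|_p^p. \tag{6}
$$

**Proof:** See Appendix B.

The competitor $b$ is unrestricted. It may be far from $a^0$, and it need not describe a stable network or satisfy either condition.

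### B. Identifiability (Step 2)

**Theorem 2 (uniqueness).** *Consider two networks (1) with the same topology, both satisfying Conditions 1 and 2 for the same $p$. If they have the same $\Phi_w$, then they have the same $G$ and $\Phi_v$.*

**Proof:** See Appendix B.

### C. Identification results (Step 3)

Now restrict the residual filters to polynomials of degree at most $n$, and take $T$ finite. Identify $b_k$ with its coefficient vector, so that $(b_kw)(t)=b_k^T\varphi_k(t)$. Here $\varphi_k(t)$ stacks $w_k(t),\dots,w_k(t-n)$ and $w_l(t-1),\dots,w_l(t-n)$ for $l\in\mathcal N_k$.

Put $C_{kl}(\tau)=\mathbb E[\varphi_k(t)\varphi_l(t-\tau)^T]$. The data enter through estimates $\hat C_{kk}(0)\succ0$ and $\hat C_{kl}(\tau)=\hat C_{lk}(-\tau)^T$, for linked $k,l$ and $|\tau|\le T$. Define
$$
S_k=\{b_k:\ b_k^T\hat C_{kk}(0)b_k=1\},
$$
and let $\hat J$ be (3) with each expectation replaced by $b_k^T\hat C_{kl}(\tau)a_l$.

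For a tuple $\pi=(\pi_l)$ of probability measures on the sets $S_l$, let $\hat J(\pi,b)$ be the mean of $\hat J(a,b)$ when $a_l\sim\pi_l$. We look for $\pi$ with
$$
\hat J(\pi,b)\ge0\qquad\text{for all } b\in S_1\times\dots\times S_L. \tag{7}
$$
These constraints are linear in $\pi$, and they are always feasible. Indeed, a zero-sum game with continuous payoff on compact sets has optimal mixed strategies [18], and its value is zero when the payoff is skew-symmetric.

Write the target as $G_{ji}=B(\theta^0)/F(\theta^0)$. The vector $\theta$ collects the coefficients of a strictly causal polynomial $B$ and of a polynomial $F$ with constant term 1. The orders are assumed to be such that $B(\theta)=G_{ji}F(\theta)$ only for $\theta=\theta^0$. The estimate is the linear least squares solution
$$
\hat\theta=\arg\min_\theta\int\big|b_{jj}B(\theta)+b_{ji}F(\theta)\big|_2^2\;d\pi_j(b_j). \tag{8}
$$

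**Theorem 3 (consistency).** *Let $G$ be rational and let Conditions 1 and 2 hold. There are integers $n_0$ and $T_0(n)$ such that, for all finite $n\ge n_0$ and $T\ge T_0(n)$, there are constants $K,\eta_0>0$ with the following property. If all estimated covariances have error at most $\eta\le\eta_0$, then every solution of (7) gives*
$$
|\hat\theta-\theta^0|\le K\eta .
$$
*The same holds if the right-hand side of (7) is relaxed to $-\eta^p$.*

**Proof:** See Appendix C.

If $v$ is a filtered i.i.d. sequence with finite fourth moments, sample covariances from $N$ observations have error $O_P(N^{-1/2})$ [20], and hence so has $\hat\theta$. Neither $n$ nor $T$ grows with $N$, and the noise need not belong to a finite-dimensional model set.

### D. Sharpness of the threshold (Step 4)

**Theorem 4 (converse).** *Let $\gamma,\rho\in(0,1)$ satisfy $\gamma^p+\rho^p>1$. Consider networks that satisfy Condition 1 and have $\gamma_p<\gamma$ and $\rho_p<\rho$ in the canonical scaling.*

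*(a) On some acyclic topology, two such networks have identical node signals and different target modules. Both have polynomial modules and Gaussian moving-average noise.*

*(b) Let $p=1$. On some topology with two-way links there is a nonempty open set of such networks, each of which shares $\Phi_w$ with a continuum of others having different $G$. Here the networks need not be rational, and openness refers to the $\ell^1$ norm of the coefficients of the canonical pair $(A,E)$.*

**Proof:** See Appendix D.

Together with Proposition 1 and Theorem 2, part (a) places the worst-case threshold for $p=1$ exactly at $\gamma+\rho=1$. Part (b) shows that discarding a nowhere dense set of exceptional networks would not move it.

## VII. Algorithm

### A. The full network case

For $p=2$, problems (7) and (8) involve $\pi_l$ only through $P_l=\int a_la_l^T\,d\pi_l$. By eigendecomposition, every $P_l\succeq0$ with $\operatorname{tr}(\hat C_{ll}(0)P_l)=1$ arises in this way. Moreover, $\hat J(\pi,b)=\sum_kb_k^TQ_k(P)b_k$, where
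$$
Q_k(P)=\sum_{l\in\mathcal D_k}\ \sum_{0<|\tau|\le T}\operatorname{sgn}(\tau)\,\hat C_{kl}(\tau)P_l\hat C_{kl}(\tau)^T .
$$
The minimum of $b_k^TQ_kb_k$ over $S_k$ is the largest $\lambda_k$ with $Q_k\succeq\lambda_k\hat C_{kk}(0)$. This gives the following procedure.

1. Compute the sample covariances.
2. Solve the semidefinite feasibility problem
$$
P_k\succeq0,\quad \operatorname{tr}(\hat C_{kk}(0)P_k)=1,\quad Q_k(P)\succeq\lambda_k\hat C_{kk}(0)\quad(k=1,\dots,L),\qquad \sum_k\lambda_k\ge0. \tag{9}
$$
3. Solve (8) using $P_j$.

The matrix $P_k$ has size $n(|\mathcal N_k|+1)+1$, and no initial estimate is needed. Only covariances between nodes at most three links apart occur. They may therefore come from separate local recordings of the same stationary network.

For $p=1$, restricting both players to sufficiently fine grids on the sets $S_k$ gives a linear program that meets the tolerance in Theorem 3. Its size is exponential in the number of coefficients per node.

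### B. The local case

The comparison can also be confined to a neighborhood of the target. Let $d_k$ be the distance in links from $k$ to $j$, and choose $d\ge1$ and $\alpha\in(0,1]$. Give the pair $(k,l)$ in (3) the weight $\alpha^{2\min(d_k,d_l)}$ if $\min(d_k,d_l)<d$, and weight zero otherwise. The resulting score $J_d$ is skew-symmetric and uses only node signals within distance $d+1$ of $j$.

**Proposition 2.** *Let $p=2$ and $T=\infty$, with exact covariances. Let Condition 1 hold, and fix a scaling with $\mu_2<\alpha$. Every randomized model $\pi$ with $J_d(\pi,a^0)\ge0$ satisfies*
$$
\int|x_j|_2^2\,d\pi_j\ \le\ \frac{1+\rho_2}{(1-\mu_2)^2}\;m_d\,\alpha^{2(d-1)},
$$
*where $m_d$ is the number of nodes at distance $d$ from $j$.*

**Proof:** See Appendix E.

This covers every solution of the local game whose candidates include $a^0$. If $\alpha<1$ and $m_d$ grows subexponentially, as on a chain or a grid, the bound decays exponentially in $d$.

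## VIII. Discussion

The present method and that of [1] use different prior knowledge. The method of [1] needs the correlation pattern. In return it admits direct confounding variables, unmeasured nodes and correlations of any strength, and it has a likelihood interpretation. Our method needs Conditions 1 and 2, but no excitation and no further knowledge of the pattern. We make no claim of minimum variance.

The conditions cannot be confirmed from the data alone, since any spectrum is also explained by $G=0$ with direct confounding. The integers $n_0$ and $T_0$, and the constant $K$, depend on the network.

For $p=2$ a gap remains. The program (9) is consistent when $\gamma_2^2+2\rho_2^2<1$, while no method can be consistent for all networks under bounds with $\gamma^2+\rho^2>1$. We have not determined the threshold between these two curves.

## IX. Conclusions

The distinction between direct and indirect confounding variables has a quantitative consequence. A direct one can destroy identifiability at any strength. In measured, strictly proper networks with only indirect ones, identifiability survives under the peak-to-peak bound $\gamma+\rho<1$, and the constant 1 cannot be increased. Below the threshold the true residuals lead those of every incorrect model, and this yields a convex, consistent estimator of rational modules without external excitation.

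## Appendix A. Proof of Proposition 1

Since $\gamma_p<1$, the inverses in (2) exist as Neumann series. Given a row filter $x$ on $\mathcal D$, define $s$ by
$$
s_{\mathcal D}=x,\qquad s_k=0,\qquad s_{\mathcal Z}=x\tilde G_{\mathcal{DZ}}(I-\tilde G_{\mathcal{ZZ}})^{-1}.
$$
Then $s_{\mathcal Z}=(s\tilde G)_{\mathcal Z}$, so $|s|_p^p\le|x|_p^p+\gamma_p^p|s|_p^p$. Also $xM_k=(sE)_{\mathcal D}$, so $|xM_k|_p\le\rho_p|s|_p$. Hence
$$
\mu_p^p\le\frac{2^{p-1}\rho_p^p}{1-\gamma_p^p},
$$
which is less than 1 under the stated hypotheses. ∎

## Appendix B. Proofs of Theorems 1 and 2

*Theorem 1.* Drop the index $k$ from $x_k,R_k,\mathcal D_k,\mathcal Z_k$. The filter $A^{-1}=(I-G)^{-1}D$ is causal with a diagonal constant term, and $b_k[0]$ is supported on $\{k\}$. Therefore $x$ is strictly causal.

The row $u(I-\tilde G)=b_kD$ vanishes on $\mathcal Z$, and $\tilde G_{k\mathcal Z}=0$. It follows that
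$$
u_{\mathcal Z}=x\,\tilde G_{\mathcal{DZ}}(I-\tilde G_{\mathcal{ZZ}})^{-1}. \tag{10}
$$
Condition 1 gives $E_{k\mathcal D}=0$, so $u_k$ drops out of the cross-spectrum:
$$
R=\big(u(I+E)\big)_{\mathcal D}=x+xE_{\mathcal{DD}}+u_{\mathcal Z}E_{\mathcal{ZD}}=x+xM_k. \tag{11}
$$
With $y=xM_k$ we have $R_+=x+y_+$ and $R_-=y_-$. Thus
$$
|R_+|_p-|R_-|_p\ \ge\ |x|_p-|y_+|_p-|y_-|_p\ \ge\ |x|_p-2^{1-1/p}|y|_p\ \ge\ (1-\mu_p)|x|_p .
$$
This is (5). Since $s^p-t^p\ge(s-t)^p$ for $s\ge t\ge0$, summing over $k$ gives (6).

If $x=0$, then $u_{\mathcal Z}=0$ by (10). So $b_k=u_ka_k^0$ is a scalar filter times row $k$ of $I-G$, and is correct. Conversely, a correct $b_k$ is $b_{kk}$ times that row. Then $u$ is supported on $\{k\}$, and $x=0$. ∎

*Theorem 2.* The two networks define the same score $J$, with $T=\infty$. Let $a^0$ and $a'$ be their models, in scalings that satisfy Condition 2. By (6), both $J(a^0,a')$ and $J(a',a^0)$ are nonnegative. By (4), both vanish.

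Theorem 1 now shows that every $a'_k$ is correct for $G$. Since $a'_{kl}=-a'_{kk}G'_{kl}$ and $a'_{kk}$ is invertible, $G'=G$. Finally, $\Phi_v=(I-G)\Phi_w(I-G)^*$. ∎

## Appendix C. Proof of Theorem 3

Constants and $O(\cdot)$ terms may depend on the network, $n$, $T$ and the target orders, but not on $\eta$ or $\pi$.

*Step 1: a polynomial model with the lead property.* Start from a scaling $D$ with $\mu_p<1$. Let $f_k$ be a common denominator of row $k$ of $G$, without zeros in $|z|\le1$. Truncate the series $(D_{kk}f_k)^{-1}$ to a polynomial $g_k$. Replace $D_{kk}^{-1}$ by $g_kf_k$, multiplied by the positive constant that restores unit variance.

As the truncation length grows, the new filter converges to $D_{kk}^{-1}$ in $\ell^1$. It is therefore eventually causally invertible. Furthermore,
$$
I+M_k=D_{\mathcal{DD}}^{-1}\Big([\Phi_v]_{\mathcal{DD}}+G_{\mathcal{DZ}}(I-G_{\mathcal{ZZ}})^{-1}[\Phi_v]_{\mathcal{ZD}}\Big)D_{\mathcal{DD}}^{-*}
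$$
depends continuously on $D^{-1}$, so eventually $\mu_p<1$ still holds. Fix such a scaling. The rows $a_k^0$ are now polynomials. Let $n_0$ be their largest degree, and fix $n\ge n_0$.

*Step 2: finitely many lags.* Let $\mathcal K_k$ be the subspace of correct residual filters of degree at most $n$. Let $\delta(b_k)$ be the Euclidean distance from $b_k$ to $\mathcal K_k$. The linear map $b_k\mapsto x_k$ has kernel $\mathcal K_k$, so in finite dimension
$$
(1-\mu_p)|x_k|_p\ge2c\,\delta(b_k)
$$
for some $c>0$.

By (11), the linear map $b_k\mapsto R_k$ vanishes on $\mathcal K_k$. Its part beyond lag $T$ tends to zero pointwise, and hence in operator norm. For $T\ge T_0(n)$, this part has norm at most $c\,\delta(b_k)$. The truncation $R_k^{(T)}$ to $|\tau|\le T$ then satisfies
$$
|(R_k^{(T)})_+|_p-|(R_k^{(T)})_-|_p\ge c\,\delta(b_k),\qquad |R_k^{(T)}|_p=O(\delta(b_k)). \tag{12}
$$

*Step 3: estimated covariances.* We have $C_{kk}(0)\succ0$ because $\Phi_w$ is positive definite. For small $\eta$, the sets $S_k$ are thus uniformly bounded and bounded away from zero. Rescaling each $a_l^0$ onto $S_l$ gives a candidate $\hat a=a^0+O(\eta)$.

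For $b_k\in S_k$, the array $b_k^T\hat C_{kl}(\tau)\hat a_l$ differs from $R_k^{(T)}$ by $O(\eta)$. Let $s_k$ and $t_k$ be the $\ell^p$ norms of its parts with positive and negative lags, and write $\delta=\delta(b_k)$. By (12),
$$
s_k-t_k\ge c\,\delta-K_1\eta,\qquad t_k\le K_1(\delta+\eta).
$$
If $c\delta\ge2K_1\eta$, then $s_k^p-t_k^p\ge(c\delta/2)^p$. Otherwise both $\delta$ and $t_k$ are $O(\eta)$. In either case,
$$
s_k^p-t_k^p\ge(c\delta/2)^p-K_2\eta^p .
$$
Apply the relaxed form of (7) with $b=\hat a$. By skew-symmetry,
$$
\eta^p\ \ge\ -\hat J(\pi,\hat a)=\sum_k\int(s_k^p-t_k^p)\,d\pi_k .
$$
Hence $\int\delta^p\,d\pi_j=O(\eta^p)$, and Jensen's inequality gives
$$
\int\delta(b_j)\,d\pi_j=O(\eta). \tag{13}
$$

*Step 4: the target module.* Write the coefficient vector of $b_{jj}B(\theta)+b_{ji}F(\theta)$ as $e(b_j)+\Psi(b_j)(\theta-\theta^0)$, where $e$ and $\Psi$ are linear in $b_j$.

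For nonzero $b_j\in\mathcal K_j$ we have $b_{jj}\ne0$, and the polynomial equals $b_{jj}(B(\theta)-G_{ji}F(\theta))$. It vanishes exactly at $\theta^0$. So $e(b_j)=0$ and $\Psi(b_j)$ is injective, uniformly on the unit sphere of $\mathcal K_j$ by compactness.

Comparing any $b_j\in S_j$ with its projection onto $\mathcal K_j$, we obtain
$$
|e(b_j)|\le K_3\delta(b_j),\qquad \Psi(b_j)^T\Psi(b_j)\succeq\big(c'-K_3\delta(b_j)\big)I
$$
for some $c'>0$. By (13), $\int\Psi^T\Psi\,d\pi_j\succeq(c'/2)I$ for small $\eta$, and $\int\Psi^Te\,d\pi_j=O(\eta)$. The normal equations of (8) give $\hat\theta-\theta^0=O(\eta)$. ∎

## Appendix D. Proof of Theorem 4

As in the static obstructions of [8], we make the equations for one node singular. The task is to do so within the prescribed gains.

*The building block.* Choose $\gamma_0\in(0,\gamma)$ with $\gamma_0^p+\rho^p>1$. A block consists of a set $\mathcal P$ of $\kappa$ nodes and a chain $s_m\to\dots\to s_1$, where $s_1$ feeds every node of $\mathcal P$. Let $G_0$ be the real matrix with weight $\gamma_0$ on these links.

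Let $\chi$ be the row vector with entries $1/\kappa$ on $\mathcal P$ and $\gamma_0^h$ at $s_h$. Then $\chi(I-G_0)$ equals $1/\kappa$ on $\mathcal P$ and vanishes elsewhere. We choose a real symmetric matrix $E_0$ such that
$$
(\chi E_0)_{\mathcal P}=\chi_{\mathcal P},\qquad \|E_0\|_p<\rho,\qquad \|G_0\|_p=\gamma_0. \tag{14}
$$

- For $p=1$, put $\Sigma=\sum_{h=0}^m\gamma_0^h$ and $\rho_0=1/\Sigma$. Take $m\ge1$ so large that $\rho_0<\rho$. Let an entry of $E_0$ be $\rho_0/\kappa$ if at least one of its indices is in $\mathcal P$, and zero otherwise. The entries of $\chi$ sum to $\Sigma$, which gives the first equality in (14). Moreover, $\|E_0\|_1=\rho_0(1+m/\kappa)<\rho$ for large $\kappa$.
- For $p=2$, take $\kappa=1$. Let $E_0$ be $|\chi|_2^{-1}$ times the reflection that maps $\chi/|\chi|_2$ to the unit vector at $\mathcal P$. The first equality holds, and $\|E_0\|_2=|\chi|_2^{-1}$ tends to $(1-\gamma_0^2)^{1/2}<\rho$ as $m\to\infty$.

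*Part (a).* Let $U$ be diagonal, with entries $1$ on $\mathcal P$ and $z^h$ at $s_h$. Put $G_1=U^{-1}G_0U$ and $E_1=U^{-1}E_0U$. The norms are unchanged, $E_1=E_1^*$, and every nonzero entry of $G_1$ is $\gamma_0z$.

The network consists of two blocks and a node $j$, whose in-neighbors are the two copies of $\mathcal P$. Take Gaussian noise and
$$
G=\begin{bmatrix}G_1&0&0\\0&G_1&0\\0&0&0\end{bmatrix},\qquad
\Phi_v=\begin{bmatrix}I&-E_1&0\\-E_1&I&0\\0&0&1\end{bmatrix}. \tag{15}
$$
The spectrum is positive definite, since $E_1$ is Hermitian on the unit circle with spectral radius at most $\|E_1\|_p<1$. The canonical scaling is $D=I$. Correlations occur only between the blocks, so Condition 1 holds.

Let $y=z\,[\chi U,\ \chi U,\ 0]$ and $g=y(I-G)$. Then $g$ equals $z/\kappa$ on $\mathcal N_j$ and vanishes elsewhere, and $gw=yv$. For every $\epsilon$, the same signals therefore satisfy
$$
w_j=\epsilon\,gw+v_j',\qquad v_j'=v_j-\epsilon\,yv .
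$$
By (14), the row
$$
y\Phi_v=z\,[\chi(I-E_0)U,\ \chi(I-E_0)U,\ 0]
$$
vanishes on $\mathcal N_j$. So the modified network satisfies Condition 1 as well. Its noise is an invertible transform of $v$, and by continuity its gains obey the strict bounds for small $\epsilon$. For $i\in\mathcal N_j$, its target module is $\epsilon z/\kappa$. Two distinct small nonzero values of $\epsilon$ prove (a).

*Part (b).* Allow a module in both directions on every link of the construction for $p=1$, and let $n_e$ be the number of unordered linked pairs. Increase $\rho_0$ slightly, so that
$$
1<\rho_0\Sigma<1+2\rho_0 \tag{16}
$$
and still $\|E_0\|_1<\rho$. Fix an integer $\ell>n_e$. In the definition of $E_1$ only, replace the entry $z^h$ of $U$ at each $s_h$ by $z^{h+\ell}$. The network (15) then still satisfies Condition 1 and the strict bounds. We use it as a base point.

Consider three real Banach spaces with the $\ell^1$ norm:

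- $\mathbb A$, the matrices whose rows are residual filters;
- $\mathbb S$, the filters with $X=X^*$;
- $\mathbb S_0\subset\mathbb S$, those that vanish on the diagonal and on linked pairs.

Pairs $(A,E)\in\mathbb A\times\mathbb S_0$ near the base point are the canonical pairs of distinct networks that satisfy Condition 1 and the bounds. These networks are given by
$$
D=\operatorname{diag}(A)^{-1},\qquad G=I-DA,\qquad \Phi_v=D(I+E)D^* .
$$
Their spectrum is the smooth map $\mathcal F(A,E)=A^{-1}(I+E)A^{-*}\in\mathbb S$. Up to the isomorphism $X\mapsto AXA^*$, its derivative is
$$
(\dot A,\dot E)\ \mapsto\ \dot E-\dot AW-W^*\dot A^*,\qquad W=A^{-1}(I+E). \tag{17}
$$

We compute the Fredholm index of (17) at the base point. It equals the index of $\dot A\mapsto\dot AW+W^*\dot A^*$ as a map into $\mathbb S/\mathbb S_0$. Reading off coefficients identifies this quotient with $\mathbb A\oplus\mathbb R^{n_e}$, where the second summand holds the lag-zero coefficients on linked pairs.

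At the base point $W$ is a Laurent polynomial, so the $\mathbb A$-component of $W^*\dot A^*$ defines an operator of finite rank. The $\mathbb A$-component of $\dot AW$ acts row by row. On row $k$ it is the block Toeplitz operator whose symbol $W_k$ is the principal submatrix of $W$ on $\{k\}\cup\mathcal D_k$, with the same finite set of coordinates removed from domain and range. This removal does not change the index.

By the Gohberg–Krein theorem [19], a block Toeplitz operator on $\ell^1$ with an absolutely summable symbol is Fredholm if the determinant of the symbol has no zero on the unit circle. Its index is minus the winding number of that determinant.

For $k\ne j$, the set $\{k\}\cup\mathcal D_k$ meets only one block. Thus $W_k$ is a principal submatrix of the unit triangular matrix $\operatorname{diag}((I-G_1)^{-1},1)$, and $\det W_k=1$.

For $k=j$, every entry of $[(I-G_1)^{-1}E_1]_{\mathcal{PP}}$ equals $\sigma/\kappa$, where
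$$
\sigma=\rho_0+\rho_0(\Sigma-1)z^{-\ell}.
$$
Hence $\det W_j=(1-\sigma)(1+\sigma)$. By (16), $1-\rho_0<\rho_0(\Sigma-1)<1+\rho_0$. So neither factor vanishes on the circle, and their winding numbers are $-\ell$ and $0$. The index of (17) is therefore $\ell-n_e\ge1$.

The index is constant on a neighborhood of the base point, and the kernel dimension is upper semicontinuous there. The set on which this dimension takes its minimum $r\ge1$ is thus open and nonempty.

Near any point of this set, the inverse function theorem gives coordinates in which $\mathcal F$ has the form $(\xi,s)\mapsto(\xi,f(\xi,s))$, with $s\in\mathbb R^r$. The kernel has dimension $r$ at all nearby points, which forces $\partial_sf=0$. Varying $s$ therefore gives a continuum of networks with the same $\Phi_w$. They have different $G$, because $G$ and $\Phi_w$ together determine $\Phi_v$, and hence the canonical pair. ∎

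## Appendix E. Proof of Proposition 2

Split $J_d(a^0,b)$ into the contributions of the nodes $k$.

- Node $j$ has all weights equal to 1. By (5), it contributes at least $(1-\mu_2)^2|x_j|_2^2$.
- If $1\le d_k<d$, let $\Omega$ be the diagonal matrix of the square roots of the weights at node $k$. Its entries are $\alpha^{d_k-1}$ or $\alpha^{d_k}$. By (11), $R_k\Omega=x_k\Omega(I+\Omega^{-1}M_k\Omega)$, and $\sqrt2\,\|\Omega^{-1}M_k\Omega\|_2\le\mu_2/\alpha<1$. The proof of (5) shows that the contribution is nonnegative.
- If $d_k=d$, all nonzero weights equal $\alpha^{2(d-1)}$. Since $u\nu$ has unit variance, $|R_k|_2^2\le|u\Phi_\nu|_2^2\le\|\Phi_\nu\|_2\le1+\rho_2$. The contribution is at least $-(1+\rho_2)\alpha^{2(d-1)}$.
- All other nodes contribute zero.

Averaging over $b\sim\pi$ and using $J_d(a^0,\pi)=-J_d(\pi,a^0)\le0$ proves the bound. ∎
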